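# Inapproximability of machine allocation in non-exponential manufacturing networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the allocation of machines in an open network of $J$ first-come-first-served workstations with Poisson demand and deterministic product routes. All processing times follow one distribution $G$, scaled per workstation. If $G$ is exponential, marginal analysis distributes a given number of machines so that the mean work-in-process (WIP) is minimal. We prove that for every other $G$ on $(0,\infty)$ with finite moments of all orders there is a $c>0$ such that, unless P = NP, no polynomial-time algorithm finds an allocation within a factor $J^c$ of the minimum. Meeting a WIP target with the fewest machines beyond those needed for stability is equally hard, even if both that number and the target may be exceeded by the factor $J^c$. The hard networks are acyclic. Their workstations have very different speeds, and some are close to saturation.

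**Keywords:** Manufacturing networks, server allocation, marginal analysis, queueing network, hardness of approximation

## 1. Introduction

The designer of a plant has to decide how many machines each workstation receives. Two versions of this decision are standard. In the *server allocation problem* (SA), a target for the work-in-process (WIP), or equivalently for the mean lead time, must be met at minimal cost. In the *server reallocation problem* (SR), a given stock of machines must be distributed so that the WIP is minimal.

Boxma, Rinnooy Kan and van Vliet (1990) treated both problems for networks with Poisson demand, deterministic routes and exponential processing times. The WIP is then a sum of convex functions, one per workstation. Marginal analysis solves (SR) exactly, and it solves (SA) to within the cost of one machine. Since real processing times are seldom exponential, they asked whether convexity, and with it marginal analysis, carries over to networks of GI/G/m queues.

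We show that it does not, and that no other efficient method can take its place unless P = NP. Fix a non-exponential distribution $G$ on $(0,\infty)$ with finite moments of all orders. It may be deterministic, Erlang or lognormal, or it may share its first hundred moments with the exponential distribution. Consider acyclic networks of $J$ first-come-first-served (FCFS) workstations whose processing times are scaled copies of $G$. Call a machine *spare* if it is not needed for stability. There is a $c>0$, depending on $G$, for which the following holds.

(a) Unless P = NP, no polynomial-time algorithm for (SA) comes within a factor $J^c$ of both the WIP target and the minimal number of spare machines.

(b) Unless P = NP, no polynomial-time algorithm for (SR) comes within a factor $J^c$ of the minimal WIP.

(c) There are networks in which one extra machine multiplies the total WIP by at least $J^c$, and in which convexity fails by the same factor.

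The proof rests on an asymmetry. In a suitable small network with non-exponential processing times, one product delays a second more than the second delays the first. This makes it possible to amplify the random fluctuations of a Poisson stream. A heavily loaded workstation with one machine imprints the opposite fluctuation on a second stream, while with two machines it does not. We merge such streams so that the fluctuations cancel precisely when the allocation solves a given exact cover problem. The resulting networks are large and have some workstations close to saturation, so the results concern the worst case.

Section 2 discusses earlier work. Section 3 describes the model and establishes the asymmetry. Section 4 constructs the networks and analyses the amplification. The problems (SA) and (SR) are treated in Sections 5 and 6, and Section 7 lists open questions.

## 2. Review of the literature

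Marginal analysis goes back to Fox (1966). The convexity it requires was proved by Dyer and Proll (1977) for the M/M/m queue and by Weber (1980) for a single G/GI/m queue. Van Vliet and Rinnooy Kan (1991) applied it to non-exponential networks by means of the two-moment decomposition of Whitt (1983) and Bitran and Tirupati (1988). Frenk et al. (1994) obtained worst-case ratios of 2 and 3/2 for (SA) with separable convex functions. Outside the exponential case, these guarantees refer to an approximate formula for the WIP. Our results refer to the WIP itself.

Righter and Shanthikumar (1992) showed that the exponential model overestimates the WIP of single-class, single-server networks with log-concave processing times. The work closest to ours is that of Harchol-Balter and Wolfe (1995). They proved such a comparison for constant processing times and Markovian routing, and gave a network with fixed routes in which it fails. Rybko, Shlosman and Vladimirov (2009) found collective oscillations in large closed networks with priorities.

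Multiclass networks with product-dependent processing rates can be unstable below capacity (Bramson, 1994), and their stability need not be monotone in the rates (Dumas, 1997). Papadimitriou and Tsitsiklis (1999) proved that optimal dynamic control of closed multiclass networks is intractable. Our networks are acyclic and stable, their rates depend only on the workstation, and there is no dynamic control.

Three ideas in the proof are borrowed. The reduction to two jobs in Section 3 is a light-traffic expansion as in Reiman and Simon (1989). The propagation of burst bounds in Lemma 3 and Theorem 1 follows Cruz (1991). The passage from linear to nonlinear growth in Lemma 4 is the usual bootstrap of instability theory (cf. Guo and Strauss, 1995).

## 3. Analysis of the network

Workstation $j\in\{1,\dots,J\}$ has $m_j$ identical machines and unlimited waiting room, and serves in FCFS order. Jobs of each product enter according to a Poisson process and follow the fixed route of that product. Processing times at workstation $j$ are distributed as $S/\mu_j$, where $S>0$ has distribution $G$, mean 1 and finite moments of all orders. All arrival processes and processing times are independent. The distribution $G$ is fixed, and an instance lists the routes and the rational rates.

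Let $\lambda_j$ be the total arrival rate at workstation $j$, let $a_j=\lambda_j/\mu_j$, and let $m_j^{\rm L}=\lfloor a_j\rfloor+1$. For an allocation $m\ge m^{\rm L}$ we write

- $F(m)=\sum_j(m_j-m_j^{\rm L})$ for the number of spare machines,
- $W(m)$ for the steady-state mean number of jobs in the network,
- $L(m)$ for the sum of the mean numbers of jobs in the corresponding M/M/$m_j$ queues.

For exponential $G$ we have $W=L$ (Kelly, 1979). **From now on $G$ is not exponential.** Our networks will be acyclic with all $a_j<1$. Their steady state is obtained by applying the construction of Loynes (1962) to one workstation after another.

For the moment we also allow pure delays, which Section 4 replaces by workstations. A *unit* is a group of workstations and delays that jobs traverse without interruption. Its *dominating queue* is the single-server queue with the same arrivals, in which the work of a job is its total processing and delay time in the unit. The remaining work in a nonempty unit decreases at rate at least 1. It is therefore at most the workload of the dominating queue, and the unit is empty whenever that queue is.

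A *core* is a unit with two single-machine workstations in series, each of rate 1, visited by jobs of types A and B. Between the workstations a job is delayed by an independent amount, uniform on $[z,z+\delta]$ for type A and on $[0,\delta]$ for type B.

Suppose that a core receives only two jobs, one of type B at time 0 and one of type A at time $x$. Let $w_{AB}$ be the expected waiting time of the A job, integrated over $x\in\mathbb R$. Define $w_{BA}$ symmetrically.

**Lemma 1.** *There are rational $z,\delta>0$ for which $w_{AB}$ and $w_{BA}$ are positive and different.*

**Proof.** The first workstation contributes $ES^2/2$ to both numbers. If $x>0$, the A job leaves it $(x-S_B)^++S_A$ later than the B job, where $S_A,S_B$ are their processing times. This map sends Lebesgue measure on $x>0$ to the measure $G(dy)+G(y)\,dy$. The case $x<0$ is symmetric. Hence the separation of the jobs after the first workstation is governed by Lebesgue measure plus the finite symmetric signed measure $\nu$ with
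$$\nu(dy)=G(dy)-(1-G(y))\,dy\qquad(y>0).$$
Since $G$ is not exponential, $\nu\ne0$.

If the A job reaches the second workstation a time $v$ after the B job, the difference of their expected waiting times there is $\psi(v)=\operatorname{sign}(v)E(S-|v|)^+$. As $\int\psi=0$,
$$w_{AB}-w_{BA}=E(\nu*\psi)(Z),$$
where $Z$, the difference of the two delays, has the triangular density on $[z-\delta,z+\delta]$.

Write $\hat f(\omega)=\int e^{-\mathrm i\omega t}f(dt)$. Then $\hat\psi(\omega)=-2\mathrm i\,E(\omega S-\sin\omega S)/\omega^2$, which is nonzero for $\omega\ne0$. So the bounded odd function $\nu*\psi$ does not vanish almost everywhere. Take a Lebesgue point $z>0$ at which it is nonzero, and take $\delta$ small and rational. By continuity we may then make $z$ rational. □

We use the core in two kinds of *cell*.

- In a *gain cell*, each incoming job becomes type A or B by a fair coin toss. Type A is delayed by a constant $\tau$ before the core, and type B by $\tau$ after it. The output consists of all jobs.
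- In a *relay cell*, the incoming jobs pass through the core as type B and then leave the network. A fresh Poisson stream of rate $\lambda$ passes through it as type A and forms the output.

Relay cells serve only to keep the number of products polynomial.

Feed a cell with a Poisson stream of rate $\lambda$. Its *response* $K$ is the expected change in the counting measure of its output epochs when one incoming job is added at time 0. Let $\kappa$ be the density of the sum of two independent uniform variables on $[0,\frac12]$. Put $h_{\rm g}=\kappa*K$ for a gain cell and $h_{\rm r}=\kappa*K$ for a relay cell.

**Lemma 2.** *There are rational $\lambda,\tau>0$ with $3\lambda(2+z+\delta)\le\frac14$, and an integer $n_0$, such that $H=h_{\rm g}^{*(n_0-1)}*h_{\rm r}$ satisfies $\max_\omega|\hat H(\omega)|>1$. The functions $h_{\rm g},h_{\rm r}$ are bounded, vanish on $(-\infty,0)$, and have finite absolute moments of all orders.*

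**Proof.** Feed a core with Poisson streams of rate $r$ of each type. Let $K_{kl}$ be the expected change in the counting measure of type $k$ departures when a type $l$ job is added at time 0. The added job affects only its own busy period of the dominating queue. The length of this period and the number of jobs in it have all moments bounded, uniformly for small $r$, and this remains true if a second job is added anywhere. This gives the last assertion, and also
$$\hat K_{kl}(\omega)=1_{\{k=l\}}-\mathrm i\omega d_{kl}+O(\omega^2)$$
with real $d_{kl}$.

The number $d_{AB}$ is the expected total shift of the departure epochs of the A jobs. By the Mecke formula (Last and Penrose, 2018, Chapter 4), $d_{AB}=r\int E\Delta(x)\,dx$, where $\Delta(x)$ is the shift of an A job inserted at time $x$. We have $|\Delta(x)|\le T1_{\{T\ge|x|\}}$, where $T$ is the length of the busy period containing 0 when both jobs are added. As $r\to0$, the probability that either job meets a third one tends to zero. Dominated convergence gives $d_{AB}=r(w_{AB}+o(1))$, and likewise for $d_{BA}$. By Lemma 1 we can fix a small $\lambda$ such that $d_{AB}\ne d_{BA}$ for $r=\lambda/2$ and $d_{AB}\ne0$ for $r=\lambda$.

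With $\zeta=e^{-\mathrm i\omega\tau}$, the response of the gain cell satisfies
$$\hat K=\tfrac12\zeta\,\big(\hat K_{AA}+\hat K_{BB}+\zeta\hat K_{BA}+\zeta^{-1}\hat K_{AB}\big).$$
Take $\omega=3\pi/(2\tau)$ or $\omega=\pi/(2\tau)$, so that $\zeta=\pm\mathrm i$. Then
$$\operatorname{Re}(\zeta^{-1}\hat K)=1\pm\tfrac12\omega(d_{BA}-d_{AB})+O(\omega^2),$$
with an error constant that does not depend on $\tau$. Moreover $|\hat\kappa(\omega)|=1-O(\omega^2)$. For the right sign and large $\tau$ we thus have $|\hat h_{\rm g}(\omega)|>1$.

The response of the relay cell is $K_{AB}$ with $r=\lambda$, so for large $\tau$ we also have $\hat h_{\rm r}(\omega)\ne0$. Now take $n_0$ large. □

Let the maximum in Lemma 2 be attained at $\omega_0$, and write it as $\gamma^{n_0}$. Then $\gamma>1$ and $\hat\kappa(\omega_0)\ne0$.

## 4. Amplification of fluctuations

In the exact cover problem we are given a family of subsets of a finite set, and we ask for a subfamily that contains every element exactly once. The problem is NP-complete (Karp, 1972). Let $N$ be an integer that is at least the number of subsets and the number of elements, and is sufficiently large in terms of $G$. Put
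$$M=N^{100},\qquad \sigma=N^{95},\qquad \varepsilon_k=\gamma^kM^{-1/2}.$$
Choose a multiple $n=O(\log N)$ of $n_0$ with $N^{-1}\le\varepsilon_n\le N^{-1/2}$. Rounding a fixed rational multiple of $\log N$ achieves this. The network has three parts.

*The amplifier.* A Poisson stream of rate $\lambda M$ enters a sequence of $n$ stages with $M$ cells each. Every $n_0$-th stage consists of relay cells, and the others of gain cells. Before each stage a job is delayed by an independent amount with density $\kappa$ and chooses a cell uniformly at random. The output of stage $n$ is delayed once more in this way, and is then called the *signal*.

*The switches.* Each subset $i$ has a workstation, switch $i$, of rate $\mu_{\rm s}=\lambda M+N^{110}+\sigma$. It also has a product, *carrier* $i$, which enters at switch $i$ at rate $N^{110}$. The signal visits all switches in turn.

*The checking lines.* Each element $e$ has a line of $N^{20}$ *checking stations*. This line is traversed by the signal and by the carriers of the subsets containing $e$. Lines are visited in a fixed order. Each checking station also serves a local product of rate $N^{140}$ that visits no other workstation. The processing rate of a checking station is its total arrival rate plus $3\sigma$.

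We call the amplifier with pure delays *ideal*. To remove the delays, regard a delay with density $\kappa$ as two uniform delays. Replace each uniform or constant delay by $Q$ parallel lines of workstations of rate $Q$, where $Q\ge N^{101}$ is a power of $N$ fixed below. A job whose delay would be $d$ chooses a line at random and visits its first $\lceil Qd\rceil$ workstations.

Let each job make all its routing choices on entry, and regard each combination of choices as a product. A job visits at most $n_0+1$ cells, so there are polynomially many products. They have independent Poisson arrivals with rational rates. We obtain, in polynomial time, an acyclic network with deterministic routes and $m_j^{\rm L}=1$ for all $j$.

As units we take the cores with their internal delay lines, the other delay lines, the switches and the checking stations. They form at most $N^{22}$ successive layers. The *age* of a job is the time since it entered the network.

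We use the following conventions. Let $\ell=N^\alpha$ for a small constant $\alpha>0$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C\ell^{C'}Y$ with an absolute exponent $C'$. We fix $\alpha$ so small that all such factors below are at most $N^{1/10}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. All estimates are uniform in the instance and the allocation.

Suppose independent $X_i\ge0$ satisfy $\sum_iEX_i^p=O(v)$ for every integer $p\ge1$. By the inequality of Rosenthal (1970), their sum deviates from its mean by more than $y(1+\sqrt v)$ with probability $O(y^{-p})$ for every $p$. The same holds for the maximal deviation of a compound Poisson process. We call this fact *concentration*, and combine it with union bounds over polynomial grids of intervals.

**Lemma 3.** *There is a constant $c_0$, depending on $G$ but not on $Q$, such that for $R=N^{c_0}$ and every allocation:*

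(i) *the number of jobs in the network at time 0 has second moment at most $R^3$;*

(ii) *w.o.p. no dominating queue is busy throughout a subinterval of $[-R,R]$ of length $RN^{-23}$.*

*Part* (ii) *also holds for the ideal amplifier, and it remains true if jobs are deleted.*

**Proof.** Put $\eta=R^{-1/4}$. For each unit, separate the jobs that enter the network there from those that come from earlier layers. Let $R^*$ be the least $r\in\{R,2R,4R,\dots\}$ with the following property. For every unit, both groups and all $s\le t$, the work for the unit brought by jobs that enter the network in $[s,t]$ exceeds its mean by at most $\eta(r+|t|+t-s)$.

On $[-r,r]$ the fluctuations of this work have order $\sqrt r$, whereas $\eta r\ge r^{3/4}$. Concentration on dyadic scales therefore gives $P(R^*>r)=O(r^{-p})$ for $r\ge R$ and every $p$.

Put $u(t)=R^*+|t|$. Consider a unit with load $\rho$, of which $\rho'$ comes from earlier layers. Suppose that at every time $t$ the jobs in earlier layers have age at most $\theta u(t)$, where $\theta\le1$. Those that reach the unit during $[s,t]$ entered the network after $s-\theta(u(t)+t-s)$. So the work arriving in $[s,t]$ is at most
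$$\rho(t-s)+\beta\,(u(t)+t-s),\qquad \beta=\rho'\theta+3\eta .$$
If $\beta\le(1-\rho)/2$, then at time $t$ the dominating queue has workload at most $\beta u(t)$ and has been busy for at most $2\beta u(t)/(1-\rho)$.

A job present at time $t$ has then spent at most $4\beta u(t)$ in the unit. In the amplifier this follows from the busy period bound, since $\rho\le\frac12$. At a switch or checking station it follows because the sojourn time is at most the workload just after arrival. Hence the next layer can use
$$\theta+8\beta=(1+8\rho')\theta+24\eta$$
in place of $\theta$. A pure delay outside a core adds at most $\eta$ to $\theta$.

There are $O(\log N)$ layers in the amplifier, at most $N$ switches with $\rho'\le N^{-10}$, and at most $N^{21}$ checking stations with $\rho'\le N^{-28}$. Therefore $\theta,\beta\le N^{c_1}\eta$ throughout, where $c_1$ depends only on $G$. Every unit has $1-\rho\ge N^{-45}$. Choose an integer $c_0\ge400$ with $N^{c_1}\eta\le N^{-70}$. The conditions on $\theta$ and $\beta$ then hold, and (ii) follows on the event $R^*=R$. Only upper bounds on work were used, so deleting jobs does no harm.

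All jobs present at time 0 entered after $-R^*$, and the total entry rate is at most $N^{162}$. With the tail bound on $R^*$ this gives (i). □

We now fix $Q=R^{30}$. By (ii), each layer forgets its past within time $RN^{-23}$. We can therefore pass estimates from layer to layer on a *window*, an interval that starts as $[-R,R]$ and loses $O(RN^{-23})$ at both ends per layer. It always contains $[-R/2,R/2]$.

In particular, deleting the jobs that enter outside $[-R,R]$ changes nothing in the window, w.o.p. Indeed, once two copies of a unit receive the same input, their dominating workloads stay ordered, and both copies are empty when the larger workload vanishes.

Let $X(I)$ be the number of signal jobs that leave the amplifier during the interval $I$. Put $t_0=1/(1+|\omega_0|)$ and $I_0=(-t_0,0]$.

**Lemma 4.** *Let $F(m)\le N^2$. With probability at least $1-R^{-4}$, throughout the window all jobs in the amplifier have age $\tilde O(1)$, and*
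$$X(I)\le4\lambda M|I|+\tilde O(1)\quad\text{for all intervals }I. \tag{4.1}$$
*Moreover, for either sign,*
$$P\big(\pm(X(I_0)-\lambda Mt_0)\ge N^{98}\big)\gtrsim1. \tag{4.2}$$

**Proof.** Steps 1–3 concern the ideal amplifier.

*Step 1: one stage.* Let $T_k$ be the set of output epochs of stage $k$, with $T_0$ the input of the amplifier. Let $\mathcal F_k$ be generated by all randomness up to and including stage $k$. Define
$$x_k(t)=\frac1M\sum_{s\in T_k}\kappa(t-s)-\lambda .$$
Given $\mathcal F_k$, jobs enter a fixed cell of stage $k+1$ independently of each other, with total intensity $\lambda+x_k$. Let $h_{k+1}$ be the restriction to $[0,\ell]$ of $h_{\rm g}$ or $h_{\rm r}$, according to the kind of stage.

Fix a cell of stage $k+1$ and a time $t$. Imagine that the cell has one machine per workstation and receives only the jobs, incoming or fresh, that enter it during $[t-\ell,t]$. Let $g(t)$ be the resulting sum of $\kappa(t-s)$ over its output epochs $s$, except that $g(t)=0$ if there are more than $\ell$ such jobs. Then $0\le g\le2\ell$. Let $\bar g$ be the average of $g$ over the $M$ cells.

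Suppose that $|x_k|\le\lambda$ in the window. Work then reaches each core at a conditional mean rate of at most $\frac14$. By concentration and Lemma 3(ii), w.o.p. no busy period of a core in the next window lasts $\ell/2$, and no cell receives more than $\ell$ jobs within time $\ell$. The truncation in $g$ then has no effect. At most $N^2$ cells have spare machines, so
$$x_{k+1}(t)=\bar g(t)-\lambda+O(\ell N^2/M). \tag{4.3}$$

Let $\chi_k(t)$ be the indicator that $|x_k|\le\lambda$ on $[t-\ell-1,t+1]$, and put
$$\xi_k(t)=\chi_k(t)\big(\bar g(t)-E[\bar g(t)\mid\mathcal F_k]\big).$$
If $\chi_k(t)=1$, only $O(M\ell)$ jobs of $T_k$ can affect $\bar g(t)$. Changing the choices and processing times of one of them, or the fresh input of one cell, changes $\bar g(t)$ by at most $4\ell/M$. The bounded differences inequality (McDiarmid, 1989) gives
$$\|\xi_k(t)\|_p\lesssim M^{-1/2}\quad\text{for every fixed }p. \tag{4.4}$$
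By Rosenthal's inequality the same bound holds for $x_0(t)$.

We next compute the conditional mean when $\chi_k(t)=1$. Each job enters the cell during $[t-\ell,t]$ with some probability $p_i\le1/M$. The input is thus within total variation distance $\sum p_i^2=O(\ell/M)$ of a Poisson process of intensity $\lambda+x_k$ (Le Cam, 1960).

Let $D_sg$ be the change in $g(t)$ when an incoming job is added at time $s$. Under Poisson input of intensity $\lambda+\vartheta x_k$, $0\le\vartheta\le1$, the first two derivatives of $Eg(t)$ in $\vartheta$ are
$$\int x_k(s)\,ED_sg\,ds,\qquad \iint x_k(s)x_k(s')\,ED_sD_{s'}g\,ds\,ds'$$
(Last and Penrose, 2018, Chapter 19). The integrals run over $[t-\ell,t]$, and $|D_sD_{s'}g|\le8\ell$. At $\vartheta=0$, the busy period moments show that the truncation changes expectations by $O(N^{-p})$ for every $p$. Up to such errors, $Eg(t)=\lambda$ and $ED_sg=h_{k+1}(t-s)$. Taylor's formula and (4.3) now give, in the window,
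$$x_{k+1}=h_{k+1}*x_k+\xi_k+r_k,\qquad |r_k|\lesssim\sup|x_k|^2+N^2/M, \tag{4.5}$$
where the supremum is taken over the preceding window.

*Step 2: iteration.* Define $y_0=x_0$ and $y_{k+1}=h_{k+1}*y_k+\xi_k$. The function $h_k*\dots*h_{j+1}$ is supported in $[0,n\ell]$. Restricting the kernels to $[0,\ell]$ changes their transforms by $O(N^{-p})$, so by Plancherel's theorem this function has $L^2$ norm $O(\gamma^{k-j})$. Its $L^1$ norm is therefore $\tilde O(\gamma^{k-j})$. With (4.4) and Minkowski's inequality we get
$$\|y_k(t)\|_p\lesssim\varepsilon_k\quad\text{for every fixed }p. \tag{4.6}$$
Hence there is a fixed power $B_0$ of $\ell$ such that w.o.p. $|y_k|\le B_0\varepsilon_k$ for all $k\le n$ on a grid of mesh $1/M$ in $[-R,R]$.

We claim that w.o.p. $|x_k|\le2B_0\varepsilon_k$ in the window, for all $k\le n$. This bound is less than $\lambda$. If it holds for all $j<k$, then (4.5) applies to those stages and yields
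$$|x_k-y_k|\lesssim\sum_{j<k}\gamma^{k-j}\big(\varepsilon_j^2+N^2/M\big)\lesssim\varepsilon_k\big(\varepsilon_k+N^2M^{-1/2}\big)\lesssim\varepsilon_kN^{-1/2}. \tag{4.7}$$
Since $T_k$ has at most $M\ell$ points per unit of time, $x_k$ has Lipschitz constant $O(\ell)$. The bound on the grid therefore proves the claim for $k$.

A job spends $O(\ell)$ in each cell, so all ages are $\tilde O(1)$. Given $\mathcal F_n$, the count $X(I)$ is a sum of independent indicators with mean $M\int_I(\lambda+x_n)$. Concentration gives (4.1). With (4.7) it also gives
$$X(I_0)-\lambda Mt_0=MY+\tilde O(M\varepsilon_nN^{-1/2}),\qquad Y=\int_{I_0}y_n(t)\,dt. \tag{4.8}$$

*Step 3: the fluctuation is large.* The variable $Y$ is a sum of linear functionals of $x_0,\xi_0,\dots,\xi_{n-1}$. These have mean zero and are orthogonal, because $\xi_k$ is $\mathcal F_{k+1}$-measurable and $E[\xi_k\mid\mathcal F_k]=0$. Keeping only the first term, we obtain
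$$EY^2\ge\frac{\lambda}{2\pi M}\int\big|\hat1_{I_0}\,\hat\kappa\,\hat h_1\cdots\hat h_n\big|^2d\omega\gtrsim\varepsilon_n^2 .$$
For the last inequality, restrict the integral to $|\omega-\omega_0|\le1/n$. There the first two factors are bounded away from zero. The product of the others is at least a constant times $\gamma^n$ in modulus, since $\hat H$ is Lipschitz.

By (4.6), $EY^4\lesssim\varepsilon_n^4$. Hölder's inequality then gives $E|Y|\gtrsim\varepsilon_n$. As $EY^+=EY^-=\frac12E|Y|$, the Paley–Zygmund inequality gives $P(\pm Y\ge\frac14E|Y|)\gtrsim1$. Since $M\varepsilon_n\ge N^{99}$, equation (4.8) proves (4.2), even with $2N^{98}$ in place of $N^{98}$.

*Step 4: the delay lines.* Couple the actual and the ideal amplifier, and delete from both the jobs that enter outside $[-R,R]$. W.o.p. this changes nothing in the window and leaves at most $R^2$ jobs. The probability that two of them choose the same delay line is $O(R^4/Q)$. Otherwise no job waits in a line, and w.o.p. every delay is reproduced with error $\tilde O(Q^{-1/2})$.

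In the ideal amplifier, an arrival at a workstation of a core either is a Poisson entry or follows an independent delay with bounded density. So the probability that two jobs arrive at such a workstation within $Q^{-1/3}$ of each other is $O(R^4Q^{-1/3})$.

Exclude these events. At an FCFS workstation, if arrival epochs move by at most some amount and keep their order, then departure epochs move by at most that amount. By induction over the $O(\log N)$ layers, the two amplifiers have the same orders of arrival, and all epochs differ by $\tilde O(Q^{-1/2})$. By (4.1) for the ideal amplifier, the counts $X(I)$ differ by $\tilde O(1)$. The excluded probability is $O(R^{-6})$. □

## 5. The server allocation problem

We consider the problem with unit product values and a unit cost per spare machine:
$$\text{(SA)}\qquad\text{Minimize } F(m)\quad\text{subject to } W(m)\le W_{\rm T},\quad m\ge m^{\rm L},\ m\text{ integer}.$$
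Hardness of this case carries over to general product values and convex costs.

Call a switch *tight* if it has exactly one machine. An allocation *encodes an exact cover* if the subsets whose switches are tight form an exact cover.

**Theorem 1.** *Let $G$ be non-exponential with finite moments of all orders, and let $N$ be sufficiently large. In the network of Section 4, every allocation with $F(m)\le N^2$ satisfies*
$$W(m)\le N^{115}\ \text{ if $m$ encodes an exact cover},\qquad W(m)\ge N^{117}\ \text{ otherwise}.$$

**Proof.** We work in the window and exclude the exceptional events of Lemmas 3 and 4 and of the concentration bounds below. Their total probability is at most $R^{-3}$. By Lemma 3(i) and the Cauchy–Schwarz inequality, they contribute at most 1 to $W(m)$.

*Preliminary bounds.* By concentration, each Poisson stream used below, of rate $r\le2N^{140}$, has
$$r|I|\pm(N^{93}|I|+N^{50})$$
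points in every interval $I$. Here $\pm$ indicates a bound on the error. Likewise, at a switch or checking station of rate $\mu$, any $q$ consecutive jobs have total processing time
$$\big(q\pm(N^{93}q/\mu+N^{50})\big)/\mu .$$
This has three consequences for such a workstation. Let $b\ge N^{50}$.

(A) If at most $(\mu-N^{94})|I|+b$ jobs arrive in every $I$, then the workload is $O(b/\mu)$. So each job stays for a time $O(b/\mu)$, and $O(b)$ jobs are present.

(B) With two or more machines, the same conclusions hold if at most $\frac32\mu|I|+b$ jobs arrive in every $I$. Indeed, work is removed at rate at least 2 whenever two jobs are present.

(C) With one machine, the number of departures in $I$ is $\mu(|I|-\iota(I))\pm(2N^{93}|I|+N^{51})$, where $\iota(I)$ is the idle time in $I$.

We also use that if a stream has at most $r|I|+b$ points in every $I$, then delaying each point by at most $w$ changes its counts by at most $rw+b$.

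*The switches.* The signal jobs enter the network as a Poisson stream of rate $\lambda M$. As long as their total delay since the amplifier is at most 1, their ages are $\tilde O(1)$. Then (A) applies to the next switch with $b=\tilde O(N^{100})$. That switch holds $\tilde O(N^{100})$ jobs and delays each by $\tilde O(N^{-10})$. By induction this holds for all switches, and the total delay of the signal in them is $\tilde O(N^{-9})$. By (4.1), its counts before and after each switch are $X(I)+\tilde O(N^{91})$.

If switch $i$ is not tight, (B) applies with $b=\tilde O(N^{91})$. The switch then changes the counts of carrier $i$ by $\tilde O(N^{91})$.

If switch $i$ is tight, it changes them by $\tilde O(N^{100})$. More precisely, subtracting the signal from the total in (C), the number of jobs of carrier $i$ that leave the switch in $I$ is
$$\mu_{\rm s}\big(|I|-\iota_i(I)\big)-X(I)+O(N^{93}|I|)+\tilde O(N^{91}). \tag{5.1}$$

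*The checking stations.* As long as the total delay in earlier checking stations is at most $N^{-17}$, (A) applies to the next one with $b=\tilde O(N^{101})$. That station delays each job by $\tilde O(N^{-39})$. By induction, the total delay in all checking stations is $\tilde O(N^{-18})$. This changes the combined counts of the signal and the carriers by $\tilde O(N^{93})$.

Consider a checking station of element $e$, with total arrival rate $\Lambda$ and with $V(I)$ arrivals in $I$. Suppose that exactly $k$ of the subsets containing $e$ have tight switches. Adding the streams and using (5.1), we find
$$\begin{aligned}V(I)-\Lambda|I|={}&(1-k)\big(X(I)-\lambda M|I|\big)+k\sigma|I|-\mu_{\rm s}\sum_i\iota_i(I)\\&+O\big((k+1)N^{93}|I|\big)+\tilde O(N^{93}),\end{aligned}\tag{5.2}$$
where the sum runs over these $k$ switches. There are two cases.

(i) The allocation encodes an exact cover. Then $k=1$ for every element, and the signal drops out of (5.2). Thus $V(I)\le(\Lambda+2\sigma)|I|+\tilde O(N^{93})$. The processing rate is $\Lambda+3\sigma$, so by (A) each checking station holds $\tilde O(N^{93})$ jobs. Together they hold $\tilde O(N^{114})$. The switches hold $\tilde O(N^{101})$ jobs, and by the bound on ages the amplifier holds $\tilde O(N^{100})$. Hence $W(m)\le N^{115}$.

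(ii) Some element has $k\ne1$. By (4.2), with the appropriate sign,
$$P\big((1-k)(X(I_0)-\lambda Mt_0)\ge N^{98}\big)\gtrsim1 .$$
In steady state a tight switch is idle a fraction $\sigma/\mu_{\rm s}$ of the time. So $\mu_{\rm s}\sum_i\iota_i(I_0)$ has mean at most $N^{96}$, and it exceeds $N^{97}$ with probability at most $1/N$.

By (5.2), with probability $\gtrsim1$ every checking station of this element receives at least $\Lambda t_0+N^{98}-2N^{97}$ jobs in $I_0$. By (C), a station with one machine completes at most $\Lambda t_0+4\sigma$ jobs in $I_0$. It then holds at least $\frac12N^{98}$ jobs at time 0. At least $N^{20}-N^2$ stations in the line have one machine. Hence $W(m)\gtrsim N^{118}$, and so $W(m)\ge N^{117}$. □

Since $J$ is bounded by a polynomial in $N$, we can fix $c>0$, depending only on $G$, such that $J^c\le N$ in all these networks.

**Theorem 2.** *Let $G$ be non-exponential with finite moments of all orders. Unless* P = NP, *no polynomial-time algorithm returns, for every feasible acyclic instance of* (SA) *with optimal value $F^*$, an allocation $m$ with*
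$$F(m)\le J^cF^*\quad\text{and}\quad W(m)\le J^cW_{\rm T}.$$

**Proof.** Given an instance of exact cover, run such an algorithm on the network of Section 4 with $W_{\rm T}=N^{115}$. Suppose an exact cover exists. By Theorem 1, a second machine at the switch of each subset outside the cover gives a feasible allocation, so $F^*\le N$. The output then has $F(m)\le N^2$ and $W(m)\le N^{116}$. By Theorem 1 again, it encodes an exact cover. Checking whether the output encodes an exact cover therefore decides the instance. □

## 6. The server reallocation problem

Here the number $F_0$ of spare machines is given:
$$\text{(SR)}\qquad\text{Minimize } W(m)\quad\text{subject to } F(m)=F_0,\quad m\ge m^{\rm L},\ m\text{ integer}.$$
For exponential $G$, marginal analysis finds an optimal allocation in $F_0$ iterations (Boxma, Rinnooy Kan and van Vliet, 1990, Theorem 3).

**Theorem 3.** *Let $G$ be non-exponential with finite moments of all orders. Unless* P = NP, *no polynomial-time algorithm for* (SR) *always returns an allocation whose WIP is within a factor $J^c$ of the minimum. This holds even for acyclic networks with all $m^{\rm L}_j=1$ and $F_0\le J$.*

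**Proof.** Take the network of Section 4 and $F_0=N$. If an exact cover exists, give a second machine to the switch of each subset outside it, and place the remaining machines at a checking station. By Theorem 1 the minimal WIP is at most $N^{115}$. An allocation within a factor $J^c$ of the minimum has WIP at most $N^{116}$, and so it encodes an exact cover. □

Theorem 1 also has consequences that need no complexity assumption.

**Corollary 1.** *For every such $G$ there are acyclic networks with arbitrarily large $J$ in which:*

(a) *two allocations $m,m'$ have an integer midpoint $\bar m$ with $W(\bar m)\ge J^c\max\{W(m),W(m')\}$;*

(b) *adding one machine to a certain allocation multiplies $W$ by at least $J^c$;*

(c) *for $F_0=1$, marginal analysis based on $L$ returns an allocation whose WIP is at least $J^c$ times the minimum.*

**Proof.** Take one element and two subsets that both contain it. Put spare machines only at the two switches. The allocations $(3,1)$, $(1,3)$ and $(2,1)$ encode an exact cover, while $(2,2)$ does not. Theorem 1 gives (a) and (b).

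With one machine, workstation $j$ contributes $a_j/(1-a_j)$ to $L$. This is of order $N^{45}$ at a checking station and $O(N^{15})$ elsewhere. With two machines the contribution is bounded. Marginal analysis therefore gives the spare machine to a checking station and leaves both switches tight. Comparison with the allocation $(2,1)$ gives (c). □

## 7. Conclusions and suggestions for further research

Among processing-time distributions with finite moments of all orders, the exponential one is alone in admitting efficient machine allocation in all FCFS networks with deterministic routes, provided P ≠ NP. For every other such distribution, (SA) and (SR) are hard to approximate within a power of the number of workstations. Agreement with the exponential distribution in any finite number of moments does not help.

This does not conflict with the good practical record of decomposition methods. It shows that a general guarantee for them must use some further property of the plant. Our construction needs many products, long routes, widely different processing rates, and utilizations close to 1 at the switches and checking stations. We do not know whether the inapproximability persists when utilizations are bounded away from 1, or when the number of products is fixed. The exponent $c$ obtained here is very small, and its best value is also open.

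Finally, the proof uses the FCFS discipline throughout. It would be of interest to know how well the allocation of machines can be approximated when a non-preemptive sequencing rule may be chosen along with it.

## References

Bitran, G.R., and Tirupati, D. (1988), "Multiproduct queueing networks with deterministic routing: Decomposition approach and the notion of interference", *Management Science* 34, 75–100.

Boxma, O.J., Rinnooy Kan, A.H.G., and van Vliet, M. (1990), "Machine allocation problems in manufacturing networks", *European Journal of Operational Research* 45, 47–54.

Bramson, M. (1994), "Instability of FIFO queueing networks", *Annals of Applied Probability* 4, 414–431.

Cruz, R.L. (1991), "A calculus for network delay, Part II: Network analysis", *IEEE Transactions on Information Theory* 37, 132–141.

Dumas, V. (1997), "A multiclass network with non-linear, non-convex, non-monotonic stability conditions", *Queueing Systems* 25, 1–43.

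Dyer, M.E., and Proll, L.G. (1977), "On the validity of marginal analysis for allocating servers in M/M/c queues", *Management Science* 23, 1019–1022.

Fox, B. (1966), "Discrete optimization via marginal analysis", *Management Science* 13, 210–216.

Frenk, H., Labbé, M., van Vliet, M., and Zhang, S. (1994), "Improved algorithms for machine allocation in manufacturing systems", *Operations Research* 42, 523–530.

Guo, Y., and Strauss, W.A. (1995), "Instability of periodic BGK equilibria", *Communications on Pure and Applied Mathematics* 48, 861–894.

Harchol-Balter, M., and Wolfe, D. (1995), "Bounding delays in packet-routing networks", in: *Proceedings of the 27th ACM Symposium on Theory of Computing*, 248–257.

Karp, R.M. (1972), "Reducibility among combinatorial problems", in: *Complexity of Computer Computations*, Plenum, New York, 85–103.

Kelly, F.P. (1979), *Reversibility and Stochastic Networks*, Wiley, New York.

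Last, G., and Penrose, M. (2018), *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.

Le Cam, L. (1960), "An approximation theorem for the Poisson binomial distribution", *Pacific Journal of Mathematics* 10, 1181–1197.

Loynes, R.M. (1962), "The stability of a queue with non-independent inter-arrival and service times", *Proceedings of the Cambridge Philosophical Society* 58, 497–520.

McDiarmid, C. (1989), "On the method of bounded differences", in: *Surveys in Combinatorics 1989*, Cambridge University Press, Cambridge, 148–188.

Papadimitriou, C.H., and Tsitsiklis, J.N. (1999), "The complexity of optimal queuing network control", *Mathematics of Operations Research* 24, 293–305.

Reiman, M.I., and Simon, B. (1989), "Open queueing systems in light traffic", *Mathematics of Operations Research* 14, 26–59.

Righter, R., and Shanthikumar, J.G. (1992), "Extremal properties of the FIFO discipline in queueing networks", *Journal of Applied Probability* 29, 967–978.

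Rosenthal, H.P. (1970), "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables", *Israel Journal of Mathematics* 8, 273–303.

Rybko, A., Shlosman, S., and Vladimirov, A. (2009), "Spontaneous resonances and the coherent states of the queuing networks", *Journal of Statistical Physics* 134, 67–104.

van Vliet, M., and Rinnooy Kan, A.H.G. (1991), "Machine allocation algorithms for job shop manufacturing", *Journal of Intelligent Manufacturing* 2, 83–94.

Weber, R.R. (1980), "On the marginal benefit of adding servers to G/GI/m queues", *Management Science* 26, 946–951.

Whitt, W. (1983), "The queueing network analyzer", *The Bell System Technical Journal* 62, 2779–2815.
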